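## Research Article

Claude

*Autonomous unpublished manuscript*

# Weak Limits and Limiting Errors of the Gradient-Projection Algorithm: Necessary Conditions and Exact Realization

Without regularization, the gradient-projection algorithm may converge only weakly, to a minimizer that depends on the initial guess. We ask which weak limits and limiting errors can occur together. The limiting errors of any two orbits have nonnegative inner product, and the weak limit and the limiting error depend jointly nonexpansively on the initial guess. Conversely, we prove that all such data with contraction coefficient less than one occur exactly, for a single smooth convex function and the step size $1/L$. Here the solution set and the set of initial guesses are bounded, lie at positive distance from each other, and are contained in a closed subspace of infinite codimension in a separable Hilbert space. In this setting the initial guesses that give strong convergence can form any relatively closed subset. For finitely many initial guesses, no two of which differ by a difference of solutions, we obtain a necessary and sufficient condition. The realization theorem is then applied to the split feasibility problem.

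## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $\operatorname{Proj}_C$ is the metric projection onto $C$. We use the following terms for a mapping $A$.

(i) $A$ is *nonexpansive* if it is $1$-Lipschitzian, and a *contraction* if it is $\rho$-Lipschitzian for some $\rho<1$.

(ii) $A$ is *$\nu$-inverse strongly monotone* ($\nu$-ism) if $\langle x-y,Ax-Ay\rangle\ge\nu\|Ax-Ay\|^2$ for all $x,y$.

The problem under study is

$$\min_{x\in C}f(x),\tag{1}$$

and its gradient-projection algorithm is

$$x_{n+1}=Tx_n,\qquad T:=\operatorname{Proj}_C(I-\gamma\nabla f).\tag{2}$$

We call $(C,f,\gamma)$ *admissible* if $f$ is convex and Fréchet differentiable, $\nabla f$ is $(1/L)$-ism, $0<\gamma<2/L$, and the solution set $S$ of (1) is nonempty. Every orbit of (2) then converges weakly to a point of $S$. This conclusion has two known weaknesses.

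First, convergence need not be strong. Counterexamples were given by Genel and Lindenstrauss [1] for averaged mappings, Baillon [2] for subgradient flows, Güler [3] for the proximal point algorithm, Hundal [4] for alternating projections (see also [5]), and Xu [6] for (2). Recent examples cover Cesàro means [7] and accelerated methods [8].

Second, the limit is not identified. It need not be the solution nearest to $x_0$, and Dauber et al. [9] showed, under mild assumptions on the regularizer, that no problem-independent regularizer describes it.

Tian and Gong [10] remove both weaknesses with the regularized scheme

$$x_{n+1}=\operatorname{Proj}_C\bigl[s_n\lambda h(x_n)+(I-s_n\mu F)\operatorname{Proj}_C(I-\gamma\nabla f-\gamma\alpha_nI)x_n\bigr],\tag{3}$$

where $h$ is a contraction and $F$ is strongly monotone and Lipschitzian. For suitable parameters, all orbits of (3) converge strongly to the solution of one variational inequality over $S$.

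Our purpose is to determine what can happen when this regularization is omitted. For $x,y\in C$, put

$$\Pi x:=\operatorname*{w-lim}_{n\to\infty}T^nx,\qquad \Gamma(x,y):=\lim_{n\to\infty}\langle T^nx-\Pi x,\;T^ny-\Pi y\rangle.\tag{4}$$

The mapping $\Pi$ records which solution is selected. The kernel $\Gamma$ records the errors that persist, and the orbit of $x$ converges strongly exactly when $\Gamma(x,x)=0$. One can write $\Gamma(x,y)=\langle w(x),w(y)\rangle$ in an auxiliary Hilbert space, and we call $w(x)$ the *limiting error*.

Proposition 4 shows that $\Gamma\ge0$ and that $x\mapsto(\Pi x,w(x))$ is nonexpansive. Our main result, Theorem 8, is an exact converse for contractions. Let $S$ and a set $D$ of initial guesses be bounded, at positive distance from each other, and contained in a closed subspace of infinite codimension in a separable space. Then all data on $D$ that satisfy these two conditions with a coefficient $\rho<1$, both within $D$ and between $D$ and $S$, are produced by one function $f$ with $\gamma=1/L$. The set $D$ need not be finite or compact. A characterization for finite sets (Theorem 9) and a description of the sets of strong convergence (Corollary 10) follow. Remark 11 shows that the coefficient $\rho<1$ cannot be replaced by pointwise strict inequalities.

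The counterexamples above are designed to control one orbit. The closest inverse results known to us are the following. Durand-Cartagena and Lemenant [11] realize one sufficiently regular, strongly self-contracted curve as a reparametrized gradient trajectory. Goujon, as reported in [12], approximately interpolates finite nonexpansive data by compositions of proximal mappings in a larger space. Here a single mapping is iterated, a continuum of orbits is controlled, and there is no approximation error.

Three ingredients of the proof are borrowed. Moving an error through successive orthogonal directions comes from [1, 2, 4]. Building a convex function from nested sets with rapidly decreasing levels is a classical device; see [13] and its references. The proof that $\Gamma\ge0$ adapts the argument of Baillon, Bruck, and Reich [14] for odd mappings.

## 2. Preliminaries

**Lemma 1** (see [6, 15]). *Let $(C,f,\gamma)$ be admissible. Then $\operatorname{Fix}(T)=S$, and there is $\kappa>0$ such that*

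$$\|Tx-Ty\|^2\le\|x-y\|^2-\kappa\|(x-Tx)-(y-Ty)\|^2,\qquad x,y\in C.\tag{5}$$

*For each $x\in C$, $T^{n+1}x-T^nx\to0$, and $\{T^nx\}$ converges weakly to a point of $S$.*

**Lemma 2** (see [15]). *Let $\psi:H\to[0,\infty)$ be continuous and convex, with at least one zero. The minimum*

$$f_\psi(x):=\min_{y\in H}\Bigl\{\tfrac12\|x-y\|^2+\tfrac12\psi(y)^2\Bigr\}$$

*is attained at a unique point $T_\psi x$. The function $f_\psi$ is convex and Fréchet differentiable, its minimizers are the zeros of $\psi$, and $\nabla f_\psi=I-T_\psi$ is $1$-ism. If $\zeta\in\partial\psi(y)$, then $T_\psi(y+\psi(y)\zeta)=y$.*

**Lemma 3** (see [15]). *Let $K$ be nonempty, closed, and convex. Then $\operatorname{Proj}_K$ and $I-\operatorname{Proj}_K$ are nonexpansive, and $\langle\operatorname{Proj}_Kx-x,\,y-\operatorname{Proj}_Kx\rangle\ge0$ for $y\in K$. Outside $K$, the function $\operatorname{dist}(\cdot,K)$ has gradient $(x-\operatorname{Proj}_Kx)/\operatorname{dist}(x,K)$.*

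The following notation is used for a mapping $u$ from a set $D\subset H$ into a Hilbert space.

(i) We abbreviate $u(p)$ to $u$ and $u(p')$ to $u'$. Formulas written this way hold for all $p,p'\in D$. Derivatives are denoted by dots.

(ii) We put $[u]:=\max\{\sup_D\|u\|,\operatorname{Lip}u\}$.

The quantity $[\,\cdot\,]^2$ is subadditive over orthogonal sums. Also, if $[u]\le t$, then

$$\sigma:=(4t^2-\|u\|^2)^{1/2}\quad\text{satisfies}\quad\operatorname{Lip}\sigma\le t,\quad[\sigma]\le2t.\tag{6}$$

## 3. Main Results

We begin with the necessary conditions.

**Proposition 4.** *Let $(C,f,\gamma)$ be admissible.*

*(i) The kernel $\Gamma$ in (4) exists and is positive semidefinite. For $z\in S$, $\Pi z=z$ and $\Gamma(\cdot,z)=0$.*

*(ii) For $x,y\in C$,*

$$\|\Pi x-\Pi y\|^2+\Gamma(x,x)+\Gamma(y,y)-2\Gamma(x,y)\le\|x-y\|^2,\tag{7}$$

*and equality implies $x-y=\Pi x-\Pi y$.*

*(iii) $\Gamma(x,y)\ge0$ for all $x,y\in C$.*

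*Proof.* Put $e_n(x)=T^nx-\Pi x$. The sequences $\|e_n(x)\|$ and $\|T^nx-T^ny\|$ are nonincreasing. Since $e_n(x)$ and $e_n(y)$ tend weakly to zero,

$$\|T^nx-T^ny\|^2=\|\Pi x-\Pi y\|^2+\|e_n(x)-e_n(y)\|^2+o(1).$$

This proves (i) and shows that the left side of (7) is $\lim_n\|T^nx-T^ny\|^2$. Hence (7) holds. In the case of equality, (5) gives $T^nx-T^ny=x-y$ for all $n$, and we pass to the weak limit.

For (iii), fix $m$ and $k$. Since $T^{n+k}x-T^nx\to0$,

$$\lim_n\|T^nx-T^ny\|^2=\lim_n\|T^{n+k}x-T^ny\|^2\le\|T^{m+k}x-T^my\|^2.$$

As $k\to\infty$, the right side tends to $\Gamma(x,x)+\|\Pi x-T^my\|^2$. As $m\to\infty$, this tends to $\Gamma(x,x)+\Gamma(y,y)+\|\Pi x-\Pi y\|^2$. Comparison with the left side of (7) gives (iii). $\square$

The converse needs three lemmas. The first gives conditions under which a family of polygonal paths is followed exactly by one algorithm.

**Lemma 5.** *Let $S\subset H$ be nonempty, bounded, closed, and convex. Let $y_k:D\to H$, $k\ge0$, be uniformly bounded mappings on a nonempty set $D$, and put $v_k=y_{k+1}-y_k$. Assume the following.*

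*(a) For $k\ge1$, $\|v_k\|$ is a constant $\ell_k>0$.*

*(b) For $k\ge0$, $\langle v_k,y_{k+1}'-y_{k+1}\rangle\ge0$.*

*(c) For $k\ge0$, there is $\eta_k>0$ such that $\langle v_k,y-y_{k+1}\rangle\ge\eta_k$ for all $y\in S\cup\bigcup_{l\ge k+2}y_l(D)$.*

*(d) The sets $K_k:=\overline{\operatorname{conv}}\bigl(S\cup\bigcup_{l\ge k}y_l(D)\bigr)$ have intersection $S$.*

*Then there are a Lipschitzian convex function $\psi\ge0$ with zero set $S$ and integers $0=n_0<n_1<\cdots$ such that $T_\psi^{n_k}y_0(p)=y_k(p)$ for all $k$ and $p$.*

*Proof.* Let $\Lambda=\operatorname{diam}K_0$, $\beta_0=\sqrt{\eta_0}$, and $\mu_0=1/\beta_0$. For $k\ge1$, choose $\beta_k\in(0,\beta_{k-1})$ so that, with $\mu_k=(\beta_{k-1}-\beta_k)/\ell_k^2$,

$$\beta_k\le\mu_k\eta_k,\qquad\beta_k\Bigl(1+\frac{\Lambda}{\ell_{k+1}}\Bigr)\le\beta_{k-1},\qquad m_k:=\frac{\log(\beta_{k-1}/\beta_k)}{\log(1+\mu_k^2\ell_k^2)}\in\mathbb N.\tag{8}$$

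This is possible because the two inequalities hold for all small $\beta_k$, while $m_k$ is continuous in $\beta_k$ and tends to infinity as $\beta_k\to0$. The first inequality also holds for $k=0$. Define

$$\lambda_{k,p}(x)=\beta_k-\mu_k\langle v_k(p),x-y_{k+1}(p)\rangle,$$

$$\psi(x)=\max\Bigl\{\sup_{k,p}\lambda_{k,p}(x),\ \sup_k\frac{\beta_k}{\Lambda}\operatorname{dist}(x,K_k)\Bigr\}.$$

By (c) and (8), $\psi=0$ on $S$. By (d), $\psi>0$ elsewhere. Since $\mu_k\ell_k\le\beta_0/\Lambda$ for $k\ge2$, the function $\psi$ is Lipschitzian.

We claim that $\psi(y_{k+1}(p))=\beta_k$. The function $\lambda_{k,p}$ has this value at $y_{k+1}(p)$. The distance term with index $l$ vanishes there if $l\le k+1$, and is at most $\beta_l\le\beta_k$ otherwise. It remains to bound $\lambda:=\lambda_{l,p'}(y_{k+1}(p))$.

- If $l<k$, then $\lambda\le\beta_l-\mu_l\eta_l\le0$ by (c).
- If $l=k$, then $\lambda\le\beta_k$ by (b).
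- If $l=k+1$, write $y_{k+1}=y_{l+1}-v_l$. By (b) and (a), $\lambda\le\beta_l+\mu_l\langle v_l',v_l\rangle\le\beta_l+\mu_l\ell_l^2=\beta_k$.
- If $l\ge k+2$, then $\lambda\le\beta_l+\mu_l\ell_l\Lambda\le\beta_{l-1}(1+\Lambda/\ell_l)\le\beta_{l-2}\le\beta_k$.

This proves the claim. In particular, $-\mu_0v_0\in\partial\psi(y_1)$. Since $\beta_0\mu_0=1$, Lemma 2 gives $T_\psi y_0=y_1$.

Now let $k\ge1$. The convex function $\psi$ agrees with its affine minorant $\lambda_{k,p}$ at both ends of the segment $[y_k(p),y_{k+1}(p)]$, and hence on the whole segment. Thus at

$$x(\beta)=y_{k+1}-\frac{\beta-\beta_k}{\mu_k\ell_k^2}\,v_k,\qquad\beta_k\le\beta\le\beta_{k-1},$$

it has value $\beta$ and subgradient $-\mu_kv_k$. By Lemma 2,

$$T_\psi\,x\bigl((1+\mu_k^2\ell_k^2)\beta\bigr)=x(\beta)$$

whenever both arguments lie in $[\beta_k,\beta_{k-1}]$. The definition of $m_k$ now gives $T_\psi^{m_k}y_k=y_{k+1}$. $\square$

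The next lemma joins two configurations by paths that nearly satisfy (b) and (c). The defect in (b) is obtained in the factored form (11), which will allow us to cancel it exactly.

**Lemma 6.** *Let $V$ be a separable Hilbert space and let $a,b:D\to V$ satisfy $[a],[b]\le r_1$. Let $Z\supset b(D)$ lie in the ball of radius $r_1$ about the origin of $V$. Assume that*

$$\|b-b'\|\le\|a-a'\|,\qquad\|b-z\|\le\|a-z\|\quad(z\in Z).\tag{9}$$

*Put $X=V\oplus V\oplus\mathbb R^2$ and let $\varepsilon>0$. Then there are a separable Hilbert space $W$, mappings $a=a_0,a_1,\dots,a_N=b$ from $D$ into $V\oplus W$, mappings $\Phi_k,\Psi_k:D\to X$, and numbers $\delta_k>0$ with $\sum_{k<N}\delta_k\le\varepsilon$, such that $u_k=a_{k+1}-a_k$ satisfies*

$$[u_k]^2,\ [\Phi_k]^2,\ [\Psi_k]^2\le\delta_k,\tag{10}$$

$$\langle u_k,a_{k+1}'-a_{k+1}\rangle\ge\langle\Psi_k,\Phi_k'-\Phi_k\rangle,\tag{11}$$

$$\langle u_k,y-a_{k+1}\rangle\ge-\delta_k,\qquad y\in Z\cup\bigcup_{l>k}a_l(D).\tag{12}$$

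*The $V$-component of $a_k(p)$ lies on the segment from $a(p)$ to $b(p)$, and $\|a_k\|$ is bounded in terms of $r_1$ alone. The number $N$ depends only on $r_1$ and $\varepsilon$, and $\dim W\le(N+1)\dim X$.*

*Proof.* In this proof $\Lambda$ denotes constants depending only on $r_1$.

*Step 1: a path with the right sign on average.* Put $\Delta=b-a$, $m=(a+b)/2$, and $J(p,p')=\langle\Delta,m'-m\rangle$. The vectors $\zeta_1=(\Delta,-\langle\Delta,m\rangle)$ and $\zeta_2=(m,1)$ in $V\oplus\mathbb R$ satisfy $\langle\zeta_1,\zeta_2'\rangle=J(p,p')$.

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix smooth functions $\phi_1,\phi_2$ supported in $(0,1)$ with $\int\dot\phi_1\phi_2=-1/2$. For $\theta\in\mathbb R$, define

$$\pi_\theta=\bigl(a+\chi(\theta)\Delta,\ \phi_1(\theta)\zeta_1+\phi_2(\theta)\zeta_2\bigr)\in V_1:=V\oplus(V\oplus\mathbb R).$$

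We identify $V$ with the first summand. Then $\pi_\theta=A(\theta)\xi$, where $\xi=(a,b,\langle\Delta,m\rangle,1)\in X$ satisfies $[\xi]\le\Lambda$. The linear operators $A(\theta)$ are independent of $p$, smooth in $\theta$, and constant on each side of $[0,1]$, and $\|A\|,\|\dot A\|\le\Lambda$.

For $\tau\ge0$, let

$$\mathcal I(\tau)=\int_0^1\langle\dot\pi_\theta,\pi_{\theta+\tau}'-\pi_\theta\rangle\,d\theta.$$

The first component of $\pi$ contributes $J(p,p')$ to $\mathcal I(0)$. The second contributes $\frac12J(p',p)-\frac12J(p,p')$. Therefore

$$\mathcal I(0)=\tfrac12\bigl(J(p,p')+J(p',p)\bigr)=\tfrac14\bigl(\|a-a'\|^2-\|b-b'\|^2\bigr)\ge0.\tag{13}$$

It follows that $\mathcal I(\tau)\ge-\Lambda\tau$. For $z\in Z$,

$$\int_0^1\langle\dot\pi_\theta,z-\pi_\theta\rangle\,d\theta=\tfrac12\bigl(\|a-z\|^2-\|b-z\|^2\bigr)\ge0.\tag{14}$$

Taking $z=b'$ gives $\mathcal I(\tau)\ge0$ for $\tau\ge1$.

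*Step 2: averaging over delays and speeds.* For $R\in\mathbb N$, give $\Omega=\{1,\dots,R\}\times[0,1]$ the uniform probability measure. Embed $V$ in $L^2(\Omega;V_1)$ as constant functions, and put

$$Y_t(i,\omega)=\pi_{2^i(t-\omega)},\qquad0\le t\le2.$$

Then $Y_0=a$ and $Y_2=b$. The $V$-component of $Y_t$ is the mean of its first component, so it lies between $a$ and $b$. Moreover, $Y_t=\bar A(t)\xi$ for a smooth operator function with $\|\bar A\|\le\Lambda$ and $\|\dot{\bar A}\|\le\Lambda2^R$.

For $s\le t$, a change of variables gives

$$\langle\dot Y_s,Y_t'-Y_s\rangle=\frac1R\sum_{i=1}^R\int_{I_i(s)}\langle\dot\pi_\theta,\pi'_{\theta+2^i(t-s)}-\pi_\theta\rangle\,d\theta,\tag{15}$$

where $I_i(s)=[0,1]\cap[2^i(s-1),2^is]$.

Call $i$ *exceptional* at $s$ if $s\in[0,2^{-i}]\cup[1,1+2^{-i}]$, and let $n(s)$ be the number of exceptional indices. Then $\int_0^2n(s)\,ds\le2$. Each exceptional integral in (15) is at least $-\Lambda$. Every other integral is either zero or $\mathcal I(2^i(t-s))$. Those numbers $2^i(t-s)$ that are smaller than $1$ have sum at most $2$. Hence

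$$\langle\dot Y_s,y-Y_s\rangle\ge-\frac{\Lambda(1+n(s))}{R}\tag{16}$$

for $y=Y_t'$ with $t\ge s$. By (14), the same bound holds for $y\in Z$.

For $t=s$, formulas (13) and (15) give the more precise estimate

$$\langle\dot Y_s,Y_s'-Y_s\rangle\ge\langle U(s)\xi,\xi'-\xi\rangle,\tag{17}$$

where

$$U(s)=\frac1R\sum_{i\ \mathrm{exceptional}}\int_{I_i(s)}A(\theta)^*\dot A(\theta)\,d\theta,\qquad\|U(s)\|\le\frac{\Lambda n(s)}{R}.$$

*Step 3: discretization.* Let $t_k=2k/N$ and $a_k=Y_{t_k}$, and put

$$e_k=\frac1R\int_{t_k}^{t_{k+1}}(1+n(s))\,ds+\frac{4^R}{N^2}.$$

Since $u_k=\int_{t_k}^{t_{k+1}}\dot Y_s\,ds$, we have $[u_k]^2\le\Lambda e_k$. For $y$ as in (12), estimate (16) yields

$$\langle u_k,y-a_{k+1}\rangle=\int_{t_k}^{t_{k+1}}\langle\dot Y_s,y-Y_s\rangle\,ds-\tfrac12\|u_k\|^2\ge-\Lambda e_k.$$

Similarly, (17) yields $\langle u_k,a_{k+1}'-a_{k+1}\rangle\ge\langle U_k\xi,\xi'-\xi\rangle$, where

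$$U_k=\int_{t_k}^{t_{k+1}}\Bigl(U(s)+\bigl(\bar A(t_{k+1})-\bar A(s)\bigr)^*\dot{\bar A}(s)\Bigr)ds,\qquad\|U_k\|\le\Lambda e_k.$$

Thus (10)–(12) hold with $\Phi_k=\sqrt{e_k}\,\xi$, $\Psi_k=U_k\xi/\sqrt{e_k}$, and $\delta_k=\Lambda e_k$ for a large enough $\Lambda$.

Since $\sum_ke_k\le4/R+4^R/N$, we obtain $\sum_k\delta_k\le\varepsilon$ by choosing first $R$ and then $N$. Finally, let $W$ be the closed span of the components orthogonal to $V$ of the ranges of the operators $\bar A(t_k)$. $\square$

From now on, $H_0$ is a separable Hilbert space, $S\subset H_0$ is nonempty, closed, and convex, and $D\subset H_0$ is nonempty. We assume that, for some $r,d_0>0$,

$$\|x\|\le r\quad(x\in D\cup S),\qquad\operatorname{dist}(D,S)\ge d_0.\tag{18}$$

The third lemma provides a first move that has a strict margin and loses little distance.

**Lemma 7.** *Let $0<\rho<1$. There are a closed convex set $\mathcal K\subset H_0\oplus\mathbb R$ containing $S$ and constants $c,\ell>0$, depending only on $r,d_0,\rho$, with the following properties. The mapping $b_0(p)=\operatorname{Proj}_{\mathcal K}p$ satisfies $\|b_0-p\|\ge2\ell$ on $D$, and*

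$$\|b_0-b_0'\|\ge\rho\|p-p'\|,\qquad\|b_0-z\|\ge\rho\|p-z\|\quad(z\in S).\tag{19}$$

*The unit vector $\nu=(b_0-p)/\|b_0-p\|$ satisfies*

$$\langle\nu,b_0'-b_0\rangle\ge c\|p-p'\|^2.\tag{20}$$

*Proof.* For $0<\tau\le d_0/(8r)$, put

$$\varphi(x)=\operatorname{dist}(x,S)+\frac{d_0}{2}\Bigl(\frac{\|x\|^2}{r^2}-1\Bigr),\qquad\mathcal K=\{(x,t):t\ge\tau\varphi(x)\}.$$

We have $\varphi\le0$ on $S$ and $0<\varphi\le2r$ on $D$. Hence $S\subset\mathcal K$, and $b_0=(x,\tau\varphi(x))$ for a nonexpansive mapping $x=x(p)$ with $\|x-p\|\le\tau\varphi(p)\le d_0/4$.

Thus $x$ lies in the set where $\|x\|\le2r$ and $\operatorname{dist}(x,S)\ge3d_0/4$. On this set $\varphi\ge d_0/4$, so we may take $\ell=\tau d_0/8$. By Lemma 3, $\varphi$ and $\nabla\varphi$ are bounded and Lipschitzian there, with constants depending only on $r$ and $d_0$.

The point $x(p)$ minimizes $\|x-p\|^2+\tau^2\varphi(x)^2$, so

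$$p-x=\tau^2\varphi(x)\nabla\varphi(x).$$

Consequently $[p-x]=O(\tau^2)$, which gives (19) for small $\tau$. The same identity shows that $\nu$ is the normalization of $(-\tau\nabla\varphi(x),1)$. Now (20) follows from

$$\varphi(x')-\varphi(x)-\langle\nabla\varphi(x),x'-x\rangle\ge\frac{d_0}{2r^2}\|x'-x\|^2\ge\frac{d_0\rho^2}{2r^2}\|p'-p\|^2.\qquad\square$$

**Theorem 8.** *Assume (18) and let $0<\rho<1$. Let $q:D\to S$, and let $w$ map $D$ into a Hilbert space. Suppose that, for all $p,p'\in D$ and $z\in S$,*

$$\begin{gathered}\langle w(p),w(p')\rangle\ge0,\\ \|q(p)-q(p')\|^2+\|w(p)-w(p')\|^2\le\rho^2\|p-p'\|^2,\\ \|q(p)-z\|^2+\|w(p)\|^2\le\rho^2\|p-z\|^2.\end{gathered}\tag{21}$$

*(i) Let $H$ be a separable Hilbert space containing $H_0$ as a closed subspace of infinite codimension, and let $L>0$. There is a convex function $f:H\to\mathbb R$, with $(1/L)$-ism gradient and set of minimizers $S$, such that algorithm (2) with $C=H$ and $\gamma=1/L$ satisfies*

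$$\Pi p=q(p),\qquad\Gamma(p,p')=\langle w(p),w(p')\rangle\qquad(p,p'\in D).\tag{22}$$

*(ii) If $H_0=\mathbb R^d$ and $w=0$, the same conclusion holds in a Euclidean space $H\supset H_0$ of dimension at most $N_0d$, where $N_0$ depends only on $r,d_0,\rho$.*

*Proof.* We prove (i) in four steps. Take $\mathcal K,b_0,\nu,c,\ell$ from Lemma 7, and put

$$\varepsilon=\min\{c\ell/32,\ \ell^2/400\},\qquad M=8\sqrt\varepsilon.$$

*Step 1: intermediate configurations.* Let $E_1,E_2,\dots$ be copies of the closed span of $w(D)$, which is separable. Let $w_j$ be the copy of $w$ in $E_j$. Put

$$V=(H_0\oplus\mathbb R)\oplus E_1\oplus E_2\oplus\cdots,\qquad b_j=q+w_j\quad(j\ge1),$$

and let $Z_j=\operatorname{conv}\bigl(S\cup\bigcup_{i>j}b_i(D)\bigr)$ for $j\ge0$. All the $[b_j]$ are at most $r_1=\max\{1,3r\}$.

We check (9) for $(a,b,Z)=(b_j,b_{j+1},Z_j)$. Consider the first inequality, together with the second for $z\in S$. They follow from (19) and (21) when $j=0$, and they are equalities when $j\ge1$.

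For $i>j$, we have $\langle b_{j+1}-q',w_i'\rangle\ge0$ by (21), and $\langle b_j-q',w_i'\rangle=0$. Since $q'\in S$,

$$\|b_{j+1}-b_i'\|^2\le\|b_{j+1}-q'\|^2+\|w'\|^2\le\|b_j-q'\|^2+\|w'\|^2=\|b_j-b_i'\|^2.$$

The second inequality of (9) is affine in $z$ after squaring, so it holds on all of $Z_j$.

*Step 2: approximate paths.* Apply Lemma 6 to each pair $(b_j,b_{j+1})$, with tolerance $2^{-j-1}\varepsilon$ and mutually orthogonal spaces $W_j$. Concatenate the resulting finite sequences and number them $a_2=b_0,a_3,a_4,\dots$. Put $a_0=p$, $a_1=b_0-\ell\nu$, and $u_k=a_{k+1}-a_k$.

Then $\sum_{k\ge2}\delta_k\le\varepsilon$, and (10) and (11) hold for $k\ge2$. Inequality (12) holds for $k\ge2$ and all $y\in S\cup\bigcup_{l>k}a_l(D)$. Indeed, a step of the $j$th sequence is orthogonal to every later space $W_i$, and the points of later sequences have their $V$-components in $Z_j$.

Let $y\in S\cup\bigcup_{l\ge2}a_l(D)$. Its component in $H_0\oplus\mathbb R$ belongs to $\mathcal K$, so $\langle\nu,y-b_0\rangle\ge0$ by Lemma 3. Also, $u_1=\ell\nu$, and $u_0$ is a positive multiple of $\nu$ of length at least $\ell$. Using (20) and $\langle\nu,\nu-\nu'\rangle\ge0$, we obtain

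$$\langle u_1,y-a_2\rangle\ge0,\qquad\langle u_0,y-a_1\rangle\ge\ell^2,\qquad\langle u_0,a_1'-a_1\rangle\ge c\ell\|p-p'\|^2.\tag{23}$$

*Step 3: exact correction.* The first move will store a small vector in a new orthogonal block $F_k$ for every $k\ge1$. Block $F_k$ is emptied during moves $k$ and $k+1$. This cancels the defects of move $k$ and makes its length independent of $p$.

Put $\delta_1=0$ and $\Phi_1=0$. For $k\ge2$, let $F_k=X\oplus\mathbb R^2$ and define

$$\sigma_k=\bigl(4(2\delta_k+\delta_{k-1})-\|u_k\|^2-\|\Psi_k\|^2-\|\Phi_{k-1}\|^2\bigr)^{1/2},$$

$$\hat\Phi_k=(\Phi_k,2\sqrt{\delta_k},0),\qquad\hat\Psi_k=(\Psi_k,2\sqrt{\delta_k},\sigma_k).$$

By (6) and (10), $[\hat\Phi_k+\hat\Psi_k]^2\le28\delta_k+4\delta_{k-1}$. Hence the orthogonal sum $G=\sum_{k\ge2}(\hat\Phi_k+\hat\Psi_k)$ satisfies $[G]^2\le32\varepsilon=M^2/2$.

In $F_1=\mathbb R^2$, define

$$\vartheta=\frac{M^2-\|G\|^2}{2M},\qquad\hat\Phi_1=(M,0),\qquad\hat\Psi_1=\bigl(\vartheta,\sqrt{M^2-\vartheta^2}\bigr).$$

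Here $M/4\le\vartheta\le M/2$ and $\operatorname{Lip}\vartheta\le M/2$. With $\hat\Phi_0=0$, put

$$g_k=\hat\Phi_{k-1}+\sum_{j\ge k}(\hat\Phi_j+\hat\Psi_j),\qquad y_k=a_k+g_k\quad(k\ge1),\qquad y_0=p.\tag{24}$$

These mappings take values in $\hat H=V\oplus\bigoplus_jW_j\oplus\bigoplus_kF_k$. By the choice of $\vartheta$ and by (6),

$$\|g_1\|^2=2M^2+2M\vartheta+\|G\|^2=3M^2,\qquad\operatorname{Lip}g_1\le M.\tag{25}$$

Moreover, $\|g_k\|^2\le3M^2$ for all $k$, and $\sup_D\|g_k\|\to0$. The increments are

$$v_0=u_0+g_1,\qquad v_k=u_k-\hat\Phi_{k-1}-\hat\Psi_k\quad(k\ge1).$$

We now verify conditions (a)–(c) of Lemma 5.

*Condition (a).* The three terms of $v_k$ are orthogonal. For $k=1$, $\|v_1\|^2=\ell^2+M^2$. For $k\ge2$, the term $\sigma_k^2$ cancels all dependence of $\|v_k\|^2$ on $p$, and $\|v_k\|^2\ge4\delta_k>0$.

*Condition (b).* For $k\ge1$, the component of $y_{k+1}$ in $F_{k-1}$ is zero, and its component in $F_k$ is $\hat\Phi_k$. Thus

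$$\langle v_k,y_{k+1}'-y_{k+1}\rangle=\langle u_k,a_{k+1}'-a_{k+1}\rangle-\langle\hat\Psi_k,\hat\Phi_k'-\hat\Phi_k\rangle.$$

This is nonnegative by (11) if $k\ge2$, and by (23) if $k=1$. For $k=0$, the constancy of $\|g_1\|$, together with (23) and (25), gives

$$\langle v_0,y_1'-y_1\rangle=\langle u_0,a_1'-a_1\rangle-\tfrac12\|g_1'-g_1\|^2\ge\Bigl(c\ell-\frac{M^2}{2}\Bigr)\|p-p'\|^2\ge0.$$

*Condition (c).* Let $y\in S$, or let $y=y_l'$ with $l\ge k+2$. For $k\ge1$, this point has no component in $F_{k-1}$ or $F_k$, so

$$\langle v_k,y-y_{k+1}\rangle=\langle u_k,y-a_{k+1}\rangle+\langle\hat\Psi_k,\hat\Phi_k\rangle.$$

For $k\ge2$, this is at least $-\delta_k+3\delta_k>0$, by (10) and (12). For $k=1$, it is at least $M\vartheta\ge M^2/4$, by (23). For $k=0$, (23) and the bounds on $\|g_l\|$ give

$$\langle v_0,y-y_1\rangle\ge\ell^2-6M^2>0.$$

*Step 4: passage to the limit.* If $a_l$ belongs to the $j$th finite sequence and $j\ge1$, then $a_l-q$ lies in $E_j\oplus E_{j+1}\oplus W_j$. These vectors are uniformly bounded, and $g_l\to0$ uniformly. Hence

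$$\sup_{p\in D}|\langle x,y_l(p)-q(p)\rangle|\to0\qquad\text{for every }x\in\hat H.$$

It follows that $\sup_{K_k}\langle x,\cdot\rangle\to\sup_S\langle x,\cdot\rangle$. The separation theorem gives condition (d).

The spaces $\hat H\ominus H_0$ and $H\ominus H_0$ are separable and infinite dimensional. We may therefore identify $\hat H$ with $H$ by an isometry fixing $H_0$.

Take $\psi$ from Lemma 5 and put $f=Lf_\psi$. By Lemma 2, $(H,f,1/L)$ is admissible, its solution set is $S$, and $T=T_\psi$. At the indices $k$ for which $a_k=b_j$,

$$T^{n_k}p=q(p)+w_j(p)+g_k(p).$$

Here $w_j(p)$ tends weakly to zero, $\langle w_j,w_j'\rangle=\langle w,w'\rangle$, and $g_k(p)\to0$. Since the limits in (4) exist, (22) follows.

*Proof of (ii).* Take $V=H_0\oplus\mathbb R$ and use only the finite sequence from $b_0$ to $b_1=q$. Suppose that it ends at $a_N=q$. Put $a_k=q$ for $k>N$, $\Phi_N=\Psi_N=0$, and $\delta_N=\varepsilon/2$.

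Use only the blocks $F_1,\dots,F_N$, and define $g_1,\dots,g_{N+1}$ by (24) with the sums ending at $N$. Then $g_{N+1}=\hat\Phi_N$ is a nonzero constant vector orthogonal to $H_0$. Continue with $g_{k+1}=g_k/2$ for $k>N$.

For $k<N$, the verification of (a)–(c) is unchanged. For $k\ge N$, condition (a) holds and (b) is an equality. Condition (c) holds with $\eta_N=2\delta_N$ and with $\eta_k=\|g_{k+1}\|^2/2$ for $k>N$. Condition (d) holds because $y_k\to q$ uniformly.

We conclude as before. The number $N$ depends only on $r,d_0,\rho$, and $\dim X=2d+4$, so Lemma 6 gives the bound on the dimension. $\square$

If $\operatorname{dist}(D,S)>\operatorname{diam}S$, then every contraction $q:D\to S$ satisfies (21) with $w=0$ and some $\rho<1$. In that case the selected solution can be an arbitrary contraction of the initial guess.

For finitely many initial guesses, the necessary and the sufficient conditions meet.

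**Theorem 9.** *Let $H$ be separable, and let $S\subset H$ be a nonempty, bounded, closed, convex set whose closed linear span has infinite codimension. Let $p_1,\dots,p_m\in H\setminus S$ satisfy $p_i-p_j\notin S-S$ for $i\ne j$. Let $q_1,\dots,q_m\in S$, and let $(\Gamma_{ij})$ be a real symmetric matrix. The following are equivalent.*

*(i) Some admissible triple $(C,f,\gamma)$ has solution set $S$ and satisfies $p_i\in C$, $\Pi p_i=q_i$, and $\Gamma(p_i,p_j)=\Gamma_{ij}$ for all $i,j$.*

*(ii) The matrix $(\Gamma_{ij})$ is positive semidefinite, its entries are nonnegative, and*

$$\begin{gathered}\|q_i-q_j\|^2+\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}<\|p_i-p_j\|^2\quad(i\ne j),\\ \|q_i-z\|^2+\Gamma_{ii}<\|p_i-z\|^2\quad(z\in S).\end{gathered}\tag{26}$$

*Proof.* Assume (i). Proposition 4 gives (ii) with weak inequalities. Equality in the first line would give $p_i-p_j=q_i-q_j\in S-S$. Equality in the second would give $p_i=q_i\in S$. Both are excluded.

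Assume (ii), and write $\Gamma_{ij}=\langle w(p_i),w(p_j)\rangle$ in $\mathbb R^m$. The difference between the two sides of the second line of (26) is a continuous affine function of $z$. It therefore has a positive minimum on the weakly compact set $S$. Hence (21) holds for some $\rho<1$. Apply Theorem 8, with $H_0$ the closed span of $S$ and the points $p_i$. $\square$

When the minimizer is unique, the assumption on $p_i-p_j$ says only that the initial guesses are distinct.

**Corollary 10.** *Assume (18), and let $H$ be as in Theorem 8(i). For $Z\subset D$, the following are equivalent.*

*(i) $Z$ is relatively closed in $D$.*

*(ii) For some admissible triple with solution set $S$ and $D\subset C$, the orbit of $p\in D$ converges strongly if and only if $p\in Z$.*

*Proof.* By (7) and positive semidefiniteness, $p\mapsto\Gamma(p,p)^{1/2}$ is $1$-Lipschitzian. Thus (ii) implies (i).

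Conversely, fix $z_0\in S$. For $0<t<1$, put

$$q(p)=(1-t)\operatorname{Proj}_Sp+tz_0,\qquad w(p)=t\min\{1,\operatorname{dist}(p,Z)\}\in\mathbb R,$$

with $w=t$ if $Z$ is empty. The first line of (21) is clear, and the second holds with the factor $(1-t)^2+t^2<1$.

By Lemma 3, $\|\operatorname{Proj}_Sp-z\|^2\le\|p-z\|^2-d_0^2$ for $z\in S$. Hence, for small $t$,

$$\|q(p)-z\|^2+w(p)^2\le\|p-z\|^2-\frac{d_0^2}{2}\le\Bigl(1-\frac{d_0^2}{8r^2}\Bigr)\|p-z\|^2.$$

Theorem 8 gives $\Gamma(p,p)=w(p)^2$, which vanishes exactly on $Z$. $\square$

*Remark 11.* For infinite $D$, the uniform coefficient in (21) cannot be replaced by the strict inequalities (26). Let $S=\{0\}$, let $e$ be a unit vector, and put

$$D=\{se:2\le s\le3\},\qquad q=0,\qquad w(se)=(\cos s,\sin s).$$

These data satisfy condition (ii) of Theorem 9 on every finite subset of $D$. Suppose that an admissible triple realized them on all of $D$. Writing $x_n(s)=T^n(se)$, we would obtain from (5)

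$$\kappa\|(x_n-x_{n+1})(s)-(x_n-x_{n+1})(s')\|^2\le|s-s'|^2-4\sin^2\frac{s-s'}2=O(|s-s'|^4).$$

Each increment $x_n-x_{n+1}$ would then be independent of $s$. Thus $x_n(3)-x_n(2)=e$ for all $n$, which contradicts weak convergence to $0$.

We do not classify such borderline data. Nor do we claim realization with a prescribed value of $\gamma L$ below $1$.

## 4. An Application

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed, and convex, and let $B:H_1\to H_2$ be bounded and linear. The split feasibility problem of Censor and Elfving [16] asks for

$$x\in C\quad\text{with}\quad Bx\in Q.\tag{27}$$

Byrne's CQ algorithm [17],

$$x_{n+1}=\operatorname{Proj}_C\bigl(I-\gamma B^*(I-\operatorname{Proj}_Q)B\bigr)x_n,\tag{28}$$

is (2) for $f(x)=\frac12\operatorname{dist}(Bx,Q)^2$. This special class of functions already produces all the data of Theorem 8, even when $B$ and $C$ are fixed in advance.

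**Theorem 12.** *Under the assumptions of Theorem 8(i), let $H_1=H$, $H_2=H\oplus\mathbb R$, and $Bx=(x,0)$. Let $C$ be any closed convex set containing the ball of radius $3r$ about the origin. There is a closed convex set $Q\subset H_2$ such that (27) has solution set $S$ and algorithm (28) with $\gamma=1$ satisfies (22).*

*Proof.* Let $\psi$ be the function constructed in Theorem 8, and put $Q=\{(x,t):t\ge\psi(x)\}$. Then $Bx\in Q$ exactly when $x\in S$. Since $\psi\ge0$, Lemma 2 gives

$$\operatorname{Proj}_QBx=\bigl(T_\psi x,\psi(T_\psi x)\bigr).$$

Hence $I-B^*(I-\operatorname{Proj}_Q)B=T_\psi$. For $p\in D$ and $z\in S$, we have $\|T_\psi^np-z\|\le\|p-z\|\le2r$. The orbit therefore stays in $C$, and (28) generates $x_n=T_\psi^np$. $\square$

The same orbits are generated by alternating projections between $Q$ and the hyperplane $H\times\{0\}$, and by the proximal point algorithm for $\psi^2/2$. Identifications of this kind were used in [5, 7]. Theorem 8 thus holds for these two methods as well.

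## 5. A Numerical Example

*Example 13.* Let $e_1,e_2$ be orthonormal in $\ell^2$, let $S$ be the segment from $-e_1$ to $e_1$, and take the initial guesses $\pm e_2$. We ask whether the two orbits can converge weakly to $\pm ae_1$, with limiting errors of common norm $t$ and inner product $s$.

The second line of (26) reduces to $(1+|a|)^2+t^2<2$. The conditions on the matrix reduce to $0\le s\le t^2$. Together these imply the first line of (26). By Theorem 9, the data occur if and only if

$$(1+|a|)^2+t^2<2,\qquad0\le s\le t^2.\tag{29}$$

By Theorem 12, they then occur for a CQ algorithm. Table 1 lists the resulting suprema of $t$, none of which is attained. No admissible triple gives $|a|\ge\sqrt2-1$.

TABLE 1: Suprema of the limiting error in Example 13, evaluated from (29).

| $\lvert a\rvert$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|---|
| $\sup t$ | 1.000 | 0.889 | 0.748 | 0.557 | 0.200 |
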